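# Resampling Cannot Beat Class-Wise Regularization for Quadratic Discriminant Analysis in Imbalanced Settings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bejaoui et al. adapted regularized quadratic discriminant analysis (R-QDA) to imbalanced data by giving each class its own regularization parameter. The more common remedy is to delete, repeat or interpolate training observations. We ask whether this can add anything. For Gaussian classes whose dimension $p$ is proportional to the sample sizes, we find the exact asymptotic error of R-QDA after each training sample is replaced by an arbitrary distribution on its convex hull. The replacement may depend on the data and even on the true parameters. If the regularization is of order one and the mass is spread over many more than $\sqrt p$ observations, the resulting score equals a score without resampling, with two retuned parameters, plus a constant and independent Gaussian noise. A single classifier that does no rebalancing is therefore at least as good as every such scheme. The threshold $\sqrt p$ is sharp. As applications, informed under-sampling is equivalent to random under-sampling, and SMOTE is equivalent to retuning the regularization and discarding up to one sixteenth of the minority class.

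## I. Introduction

Quadratic discriminant analysis fits a Gaussian law to each class and compares the two likelihoods. When features are about as numerous as observations, the sample covariances have to be regularized, which leads to R-QDA [1]. Elkhalil et al. [2] computed its asymptotic error for balanced samples. Bejaoui et al. [3] showed that with imbalanced samples it tends to output a single class. They repaired it with one regularization parameter per class and an adjusted bias. We call any classifier of that form a *two-ridge rule*.

In practice, imbalance is usually treated by changing the data. One drops majority observations, at random or by a geometric criterion such as NearMiss [4], or one interpolates between minority observations and their nearest neighbors, as in SMOTE [5]. These schemes have far more freedom than two scalars, so one might expect some of them to improve on the design of [3].

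Existing theory does not settle this. Sharp high-dimensional results concern linear methods and resampling that ignores the features. Loffredo et al. [6] and Takahashi [7] treat random rebalancing by the replica method. Closest to this paper, Patil and Du [8], [9] show for ridge regression that subsampling, and more generally weighting by a matrix asymptotically free of the data, acts as a change of ridge parameter, found by matching degrees of freedom. We borrow that matching. For SMOTE, the results we know give moments [10], density estimates [11] or risk bounds [12], [13], but no exact error when the dimension is proportional to the sample size. Dependence on the data can matter: for other learning problems, a well chosen subsample beats the full sample [14].

We prove that for R-QDA it does not matter. The main tool is a deterministic equivalent that holds simultaneously for all sufficiently spread resampling schemes. Its form for a fixed weight matrix is classical [15]. The uniformity, and the sharp condition under which it holds, are to our knowledge new.

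Section II defines resampled R-QDA. Section III gives its error and compares it with two-ridge rules. Section IV treats under-sampling and SMOTE. The longer proofs are in the appendices.

*Notations.* The spectral (or Euclidean), Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The standard normal distribution function is $\Phi$. Limits are taken as $p\to\infty$, and "w.h.p." means with probability tending to one. The positive constants $c,C$ do not depend on $p$ and may change from line to line.

## II. Regularized quadratic discriminant analysis with resampling

### A. Resampled R-QDA for binary classification

Class $\mathcal C_i$, $i\in\{0,1\}$, has law $\mathcal N(\mu_i,\Sigma_i)$ on $\mathbb R^p$ and a fixed prior $\pi_i>0$. Its $n_i$ independent training observations are the rows of $X_i$.

A *resampling* of $\mathcal C_i$ is a probability measure $\nu_i$ on the simplex $\{a\in\mathbb R^{n_i}:a\ge0,\ \mathbf 1^Ta=1\}$. It replaces the sample by the points $X_i^Ta$ with $a\sim\nu_i$. This covers deletion, duplication, weighting, and any number of synthetic points interpolated within the class. Put

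$$w_i=\int a\,d\nu_i,\qquad A_i=\int aa^T d\nu_i .$$

The resampled mean, covariance and regularized inverse are

$$\tilde\mu_i=X_i^Tw_i,\qquad \tilde\Sigma_i=X_i^T(A_i-w_iw_i^T)X_i,\qquad \tilde H_i=(I+\gamma_i\tilde\Sigma_i)^{-1}.$$

An observation $x$ is assigned to $\mathcal C_0$ when the score

$$\tilde W(x)=\frac{(x-\tilde\mu_1)^T\tilde H_1(x-\tilde\mu_1)-(x-\tilde\mu_0)^T\tilde H_0(x-\tilde\mu_0)}{\sqrt p}$$

exceeds a threshold $\theta$.

The choice of $(\nu_0,\nu_1,\gamma_0,\gamma_1)$ may depend measurably on both samples, on the true parameters, and on auxiliary randomness. We write $\mathcal T$ for all this training information, which is independent of $x$. We write $\epsilon(\tilde W)$ for the misclassification rate given $\mathcal T$, minimized over $\theta\in[-\infty,\infty]$.

When $\nu_i$ is uniform on the vertices of the simplex, the sample is untouched, and we write $H_i(\gamma_i)$ for $\tilde H_i$. With both samples untouched, the score $W_{\gamma_0,\gamma_1}$ is the two-ridge rule of [3], with covariances normalized by $n_i$ instead of $n_i-1$.

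### B. Identification of the difficulty

Random matrix theory describes $\tilde H_i$ when $A_i$ is independent of $X_i$. Here it is not, and the statistic that separates the classes is only of order $\sqrt p$.

We compare two exponents. For a fixed $A_i$, this statistic deviates at leading order with probability at most $e^{-cp^{3/2}}$. On the other hand, the possible matrices $A_i$ can be approximated by about $\exp(Cp^{7/4}\|w_i\|)$ representatives. A union bound succeeds when $\|w_i\|^2\ll p^{-1/2}$. Since $1/\|w_i\|^2$ measures how many original observations carry the resampled mass, this requires that many more than $\sqrt p$ of them do.

## III. Comparison with the two-ridge classifier

Let $\Delta=\Sigma_1-\Sigma_0$.

**Assumption 1** (Data scaling). $n_i=\Theta(p)$.

**Assumption 2** (Mean scaling). $\|\mu_1-\mu_0\|^2=o(\sqrt p)$.

**Assumption 3** (Covariance scaling). $\|\Sigma_i\|$ and $\|\Sigma_i^{-1}\|$ are bounded.

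**Assumption 4** (Covariance difference). $\|\Delta\|_1=O(\sqrt p)$.

**Assumption 5** (Resampling). For $i=0,1$ and some constants $\Gamma,c_0>0$:

- (a) $0<\gamma_i\le\Gamma$, and $\operatorname{Tr}(I-\tilde H_i)\ge c_0p$ w.h.p.;
- (b) $\sqrt p\,\|w_i\|^2\to0$ in probability.

Assumption 4 is implied by its counterpart in [3], while the bound on $\Sigma_i^{-1}$ is an addition. Assumption 2 omits the boundary case $\|\mu_1-\mu_0\|^2=\Theta(\sqrt p)$ of [3], in which the nearest centroid rule already has vanishing error. Theorem 3 covers that case too. Assumption 5(a) plays the role of the condition $\gamma_i=\Theta(1)$ in [3]. Assumption 5 involves only observable quantities.

Given a covariance $\Sigma$, put $T(\kappa)=(I+\kappa\Sigma)^{-1}$ and $\tau(\kappa)=\operatorname{Tr}\Sigma T(\kappa)$. For an $n\times n$ matrix $B\succeq0$, let $\kappa_B\ge 0$ be the unique solution (Lemma 1) of

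$$\kappa=\operatorname{Tr}\big[B(I+\tau(\kappa)B)^{-1}\big].\tag{1}$$

Set $T_B=T(\kappa_B)$ and $R_B=B(I+\tau(\kappa_B)B)^{-1}$. Taking $\Sigma=\Sigma_i$ and $B=B_i:=\gamma_iA_i$ defines $\kappa_i,T_i,R_i$. Let

$$\phi_i=\operatorname{Tr}(\Sigma_iT_i)^2,\qquad d_i=\kappa_i^2\phi_i,\qquad N_i=\frac{(\operatorname{Tr}R_i)^2}{\operatorname{Tr}R_i^2}.$$

We call $N_i$ the *effective sample size*. By the Cauchy–Schwarz inequality, $N_i\le n_i$. Finally, put

$$s=\frac{\operatorname{Tr}\Delta(T_0-T_1)}{\sqrt p},\qquad v(N_0,N_1)=\frac2p\Big[\operatorname{Tr}\big(\Sigma_0(T_1-T_0)\big)^2+\sum_{i=0,1}\frac{\phi_id_i}{N_i-d_i}\Big],$$

and $\mathcal E(u)=\inf_t\{\pi_0\Phi(t-u)+\pi_1\Phi(-t)\}$. The function $\mathcal E$ is Lipschitz, equals $\min(\pi_0,\pi_1)$ for $u\le0$, and is strictly decreasing for $u>0$.

**Theorem 1.** *Under Assumptions 1–5, $v=v(N_0,N_1)$ lies in $[c,C]$ w.h.p. Let $m_j=p^{-1/2}\operatorname{Tr}\Sigma_j(\tilde H_1-\tilde H_0)$. Then $m_0-m_1=s+o_P(1)$ and, for $j=0,1$,*

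$$\sup_t\Big|\mathbb P\big[\tilde W(x)\le t\mid x\in\mathcal C_j,\mathcal T\big]-\Phi\Big(\frac{t-m_j}{\sqrt v}\Big)\Big|=o_P(1).$$

*Consequently, $\epsilon(\tilde W)=\mathcal E(s/\sqrt v)+o_P(1)$.*

**Proof.** See Appendices A and B.

**Remark.** The error depends on the scheme only through the eigenvalues of $B_0$ and $B_1$, and not on how these matrices are aligned with the data. Without resampling, $N_i=n_i$. Then $v$ agrees asymptotically with $2\overline B_i$ in [3, Theorem 1], provided $n_i$ is read as $n_{1-i}$ in the last term of $\overline B_i$.

A resampling thus has two effects: it changes $\kappa_i$, and it lowers $N_i$. The first can be had without the second. Define the *companion* of $\tilde W$ as the two-ridge rule $W^\star=W_{\gamma_0^\star,\gamma_1^\star}$, where

$$\operatorname{Tr}H_i(\gamma_i^\star)=\operatorname{Tr}\tilde H_i,\qquad i=0,1.\tag{2}$$

**Theorem 2.** *Under Assumptions 1–5, equation (2) has w.h.p. a unique solution, which lies in $[c,2\Gamma]$. The conclusions of Theorem 1 hold for $W^\star$ with the same $s$ and with variance $v^\star=v(n_0,n_1)\le v$. Moreover,*

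$$\tilde W(x)=W^\star(x)+b+\zeta(x),$$

*where $b$ depends only on $\mathcal T$, and in both classes $\zeta$ is asymptotically $\mathcal N(0,v-v^\star)$ and independent of $W^\star$. Precisely, if $m_j^\star$ are the centers of $W^\star$, then for all real $t,u$,*

$$\mathbb E\big[e^{\mathrm it(W^\star-m_j^\star)+\mathrm iu\zeta}\mid x\in\mathcal C_j,\mathcal T\big]=e^{-t^2v^\star/2-u^2(v-v^\star)/2}+o_P(1).$$

*In particular, $\epsilon(W^\star)\le\epsilon(\tilde W)+o_P(1)$. The gap is bounded away from zero if $s\ge c$ and $N_i\le(1-c)n_i$ for some $i$.*

**Proof.** See Appendix B.

The companion depends on the scheme. The following classifier does not, and it also learns its own threshold.

**Algorithm 1.**

1. Set aside $\lceil p^{1/4}\rceil$ observations of each class, and let $J=\lceil\log p\rceil$.
2. On the remaining data, compute $W_{\gamma_0,\gamma_1}$ for all $\gamma_0,\gamma_1\in\{0,1/J,2/J,\dots,J\}$.
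3. Return the triple $(\gamma_0,\gamma_1,\theta)$ that minimizes the prior-weighted error on the observations set aside.

**Theorem 3.** *Let Assumptions 1, 3 and 4 hold, with arbitrary means. For every scheme satisfying Assumption 5, the error of Algorithm 1 is at most $\epsilon(\tilde W)+o_P(1)$.*

**Proof.** By the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound over $O(\log^4p)$ pairs, the algorithm is within $o_P(1)$ of the best grid rule with its best threshold. Passing to subsequences, we may assume that $D=\|\mu_1-\mu_0\|$ is bounded or tends to infinity.

If $D$ is bounded, take the grid point nearest to $(\gamma_0^\star,\gamma_1^\star)$. Its weight matrices differ from $\gamma_i^\star I/n_i$ by a matrix of norm $o(1/p)$ and a matrix of rank $o(p)$. By Lemma 1, Proposition 1 and Theorem 1, it satisfies Assumption 5 and has error $\epsilon(W^\star)+o_P(1)$. Theorem 2 then gives the claim.

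If $D\to\infty$, take $\gamma_0=\gamma_1=\theta=0$. The sample means have errors of norm $O_P(1)$. Hence $\sqrt p\,W_{0,0}(x)=(-1)^jD^2+O_P(D)$ for $x\in\mathcal C_j$, and the error tends to zero. ∎

Assumption 5(b) cannot be weakened to any positive constant bound.

**Theorem 4.** *For every $\omega>0$ there are classes satisfying Assumptions 1–4, a constant $\delta>0$, and a scheme satisfying Assumption 5(a) and $\sqrt p\,\|w_i\|^2\le\omega$ for large $p$, such that for every fixed $\gamma_0,\gamma_1>0$,*

$$\epsilon(\tilde W)\le\epsilon(W_{\gamma_0,\gamma_1})-\delta\quad\text{w.h.p.}$$

**Proof.** See Appendix C. The scheme uses the eigenvectors of $\Delta$, as the schemes in Theorems 1–3 are allowed to do.

## IV. Application to standard schemes

### A. Under-sampling

Suppose that a scheme keeps $m=\Theta(p)$ observations of a class, chosen in any way, and that $\gamma$ is fixed. Then $\|w\|^2=1/m$, and $B$ is $\gamma/m$ times a projection of rank $m$. Hence

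$$N=m,\qquad \frac1\kappa=\frac1\gamma+\frac{\tau(\kappa)}m.\tag{3}$$

Assumption 5 holds by Proposition 1, and (3) does not depend on which observations are kept. NearMiss, random selection and the best subset in hindsight therefore have the same asymptotic error.

Now reduce the majority class $\mathcal C_1$ to $n_0$ observations and use a common $\gamma$. Assumption 4 gives $\kappa_1=\kappa_0+o(1)$. By (3), the companion has $\gamma_0^\star=\gamma$ and

$$\frac1{\gamma_1^\star}=\frac1\gamma+\Big(\frac1{n_0}-\frac1{n_1}\Big)\operatorname{Tr}\Sigma_0T_0+o_P(1).$$

This is the choice made in [3, Theorem 2]. The classifier of [3] is thus balanced under-sampling with the noise $\zeta$ removed.

### B. SMOTE

Fix integers $k,\rho\ge1$ and a parameter $\gamma>0$. SMOTE keeps the $n$ observations of a class and adds, for each observation $x_l$, $\rho$ points $(1-U)x_l+Ux_{l'}$. Here $x_{l'}$ is one of the $k$ nearest neighbors of $x_l$ in its class, and the variables $U$ are independent and uniform on $[0,1]$. With independent uniform $U_1,\dots,U_\rho$, put

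$$\xi=\frac{1+U_1^2+\dots+U_\rho^2}{1+\rho},\qquad \Lambda=\frac{\gamma\xi}{1+\gamma\xi\,\tau(\bar\kappa)/n},$$

where $\bar\kappa$ solves $\bar\kappa=\mathbb E\Lambda$.

**Theorem 5.** *Under Assumptions 1 and 3, SMOTE satisfies Assumption 5, with*

$$\sqrt p\;\mathbb E\|w\|^2=O\big((\log p)^{-1/4}\big).$$

*Its parameters are*

$$\kappa=\bar\kappa+o_P(1),\qquad \frac Nn=\frac{(\mathbb E\Lambda)^2}{\mathbb E\Lambda^2}+o_P(1),\qquad\text{and}\qquad\frac{15}{16}\le\frac{(\mathbb E\Lambda)^2}{\mathbb E\Lambda^2}\le1-c.$$

**Proof.** See Appendix D.

Together with Theorem 1, this gives the exact asymptotic error after SMOTE. It does not depend on $k$. The reason is hubness [16]: almost all neighbors come from $o(n)$ observations, so they only cause a perturbation of rank $o(n)$.

For large $\rho$ we have $\xi\approx1/3$, so SMOTE essentially divides $\gamma$ by three. Synthetic points are known to retain two thirds of the variance [10]. Half of that lies along the hubs and has no effect on the limiting error.

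## V. Conclusion

For R-QDA with regularization of order one, a resampling spread over many more than $\sqrt p$ observations can only retune the two regularization parameters and add noise. Tuning these parameters directly is at least as good.

The results assume Gaussian classes. They do not cover schemes that mix the two classes or inject fresh noise. They are also purely asymptotic: SMOTE meets Assumption 5(b) only by a logarithmic margin, and we have not assessed the accuracy of its formula in moderate dimension.

## Appendix A. A uniform deterministic equivalent

We first treat one class. Let $Y=X-\mathbf 1\mu^T=Z\Sigma^{1/2}$, where $Z$ is an $n\times p$ standard Gaussian matrix, and put $H_B=(I+Y^TBY)^{-1}$. For a suitable $C_0$, the event $\mathcal G=\{\|Y\|^2\le C_0p\}$ holds w.h.p.

All weight matrices below are positive semidefinite with trace at most $\Gamma$. A *partner* of $B$ is a weight matrix $B'$ equal either to $B$ or to a multiple of $I$. For such a pair, put

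$$\phi_\times=\operatorname{Tr}\Sigma T_B\Sigma T_{B'},\qquad Q(B,B')=\frac{\phi_\times}{1-\phi_\times\operatorname{Tr}R_BR_{B'}}.$$

If $B'$ is a multiple of $I$, then $R_{B'}=\kappa_{B'}I/n$, so

$$\operatorname{Tr}R_BR_{B'}=\kappa_B\kappa_{B'}/n.\tag{4}$$

**Lemma 1.** *Equation (1) has a unique solution, which lies in $[0,\Gamma]$, and the denominator of $Q$ is at least $c$. If $B$ is changed by a matrix of norm at most $\delta/p$, or of rank at most $\delta p$, then $\kappa_B$, $T_B$ (in norm) and $p\operatorname{Tr}R_B^2$ change by at most $C\delta$. The same holds for $Q/p$, for either kind of partner.*

**Proof.** Let $b_j$ be the eigenvalues of $B$ and $\ell(t)=t/(1+t)$. Equation (1) reads $\Psi_B(\kappa)=0$, where

$$\Psi_B(\kappa)=\kappa\tau(\kappa)-\sum_j\ell(\tau(\kappa)b_j).$$

Since $\tau$ decreases, $\Psi_B'\ge\operatorname{Tr}\Sigma T^2$. This is positive, and at least $cp$ on $[0,\Gamma]$. Also $\Psi_B(0)\le0\le\Psi_B(\Gamma)$, which proves the first claim.

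At the solution, $\operatorname{Tr}R_B^2\le\|R_B\|\operatorname{Tr}R_B\le\kappa/\tau$ and $\kappa\operatorname{Tr}(\Sigma T)^2\le\|\kappa\Sigma T\|\tau\le(1-c)\tau$. This bounds the denominator when $B'=B$. The Cauchy–Schwarz inequality gives the other case.

The maps $b\mapsto\ell(\tau b)$ and $b\mapsto\ell(\tau b)^2$ are monotone, $[0,1]$-valued and $Cp$-Lipschitz. By Weyl's inequality or by interlacing, their sums over the spectrum change by at most $C\delta p$. Hence $\kappa_B$ changes by at most $C\delta$. The other claims follow from $\operatorname{Tr}R_B^2=\tau^{-2}\sum_j\ell(\tau b_j)^2$, from $\tau=\Theta(p)$, and from (4). ∎

**Lemma 2.** *For every $\delta>0$ there is $c_\delta>0$ such that the following holds for large $p$. Let $B$, a partner $B'$, and a symmetric $F$ with $\|F\|\le1$ be deterministic, and put $f=\max(\|F\|_1,\sqrt p)$. On $\mathcal G$, outside an event of probability at most $e^{-c_\delta p^{3/2}}$,*

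$$|\operatorname{Tr}F(H_B-T_B)|\le\delta f,\qquad |\operatorname{Tr}\Sigma H_B\Sigma H_{B'}-Q(B,B')|\le\delta p .$$

**Proof.** By rotation invariance we may take $B=\operatorname{diag}(b_j)$. Write $H=H_B$ and $T=T_B$, and use primes for $B'$. In Steps 1–3 we assume $b_j\le L/p$, and constants may depend on $L$.

*Step 1: concentration.* Since $\|B^{1/2}YH\|\le1/2$, differentiation gives $\|dH\|_F\le\|B\|^{1/2}\|dY\|_F$. As functions of $Z$, the two statistics are therefore Lipschitz, with constants $C\|F\|_F/\sqrt p$ and $C$. We have $\|F\|_F^2\le f$. By Gaussian concentration, deviations from the means of sizes $\delta f$ and $\delta p$ have probabilities at most $2e^{-c\delta^2pf}$ and $2e^{-c\delta^2p^2}$.

*Step 2: the first mean.* Let $y_j$ be the rows of $Y$, let $H_j$ be $H$ with row $j$ deleted, and put $\hat\beta_j=b_j/(1+b_jy_j^TH_jy_j)$. The Sherman–Morrison formula gives

$$H=H_j-\hat\beta_jH_jy_jy_j^TH_j,\qquad I-H=\sum_j\hat\beta_jy_jy_j^TH_j.\tag{5}$$

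Let $\tau_*=\mathbb E\operatorname{Tr}\Sigma H$, $\beta_j=b_j/(1+b_j\tau_*)$ and $\kappa_*=\sum_j\beta_j\le\Gamma$. By Step 1 and the moment bounds for Gaussian quadratic forms, $y_j^TH_jy_j=\tau_*+O(\sqrt p)$ in $L^4$. Thus $\hat\beta_j=\beta_j+O(p^{-3/2})$ in $L^4$. Also $\|\mathbb E(H_j-H)\|\le C/p$.

Taking expectations in (5) between unit vectors now gives $\|(I+\kappa_*\Sigma)\mathbb EH-I\|\le Cp^{-1/2}$. It follows that $\tau_*=\tau(\kappa_*)+O(\sqrt p)$, then that $\Psi_B(\kappa_*)=O(\sqrt p)$, and so that $\kappa_*=\kappa_B+O(p^{-1/2})$. Hence

$$\|\mathbb EH-T\|\le Cp^{-1/2},\qquad \beta_j=(R_B)_{jj}+O(p^{-3/2}).$$

*Step 3: the second mean.* Let $q=\mathbb E\operatorname{Tr}\Sigma H\Sigma H'$. By (5), $H=T+\kappa_BT\Sigma H-\sum_j\hat\beta_jTy_jy_j^TH_j$. Applying (5) to $H'$ as well gives

$$\begin{aligned}\operatorname{Tr}\Sigma H\Sigma H'={}&\operatorname{Tr}\Sigma T\Sigma H'+\kappa_B\operatorname{Tr}\Sigma T\Sigma H\Sigma H'-\sum_j\hat\beta_j\,y_j^TH_j\Sigma H_j'\Sigma Ty_j\\&+\sum_j\hat\beta_j\hat\beta_j'\,(y_j^TH_j\Sigma H_j'y_j)(y_j^TH_j'\Sigma Ty_j).\end{aligned}$$

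Each quadratic form is within $O(\sqrt p)$ of its mean in $L^4$, and restoring row $j$ changes the corresponding trace by $O(1)$. The expectations of the second and third terms therefore cancel up to $O(\sqrt p)$. What remains is

$$q=\phi_\times+q\,\phi_\times\operatorname{Tr}R_BR_{B'}+O(\sqrt p).$$

By Lemma 1, $q=Q+O(\sqrt p)$. This proves the lemma for bounded weights.

*Step 4: large weights.* In this step $C$ does not depend on $L$. Let $r(K)=\#\{j:b_j>K/p\}$. Since $\int_1^Lr(K)\,dK\le\Gamma p$, some $K\in[1,L]$ satisfies

$$K\,r(K)\le\Gamma p/\log L .$$

Set the weights above $K/p$ to zero. Call their index set $S$, and call the resulting resolvent $H^\circ$. Steps 1–3 apply to $H^\circ$. By Lemma 1 and the bound $\|H^\circ-H\|_1\le r(K)$, the truncation changes $T$, $Q/p$ and $p^{-1}\operatorname{Tr}\Sigma H\Sigma H'$ by at most $C/\log L$.

It remains to bound $\operatorname{Tr}F(H^\circ-H)$. On $\mathcal G$ we have $H^\circ\succeq(1+C_0K)^{-1}I$. The Woodbury identity and Assumption 3 give

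$$0\preceq H^\circ-H\preceq H^\circ Y_S^T(Y_SH^\circ Y_S^T)^{-1}Y_SH^\circ\preceq CK\,H^\circ\Sigma^{1/2}P\Sigma^{1/2}H^\circ ,$$

where $P$ projects onto the row space of $Z_S$. Hence

$$|\operatorname{Tr}F(H^\circ-H)|\le CK\operatorname{Tr}GP,\qquad G=\Sigma^{1/2}H^\circ|F|H^\circ\Sigma^{1/2}.$$

The projection $P$ is uniformly distributed and independent of $G$. So $\operatorname{Tr}GP$ has conditional mean at most $Cf\,r(K)/p$, and it is a $2\|G\|_F$-Lipschitz function of a Haar rotation. A $\lambda$-Lipschitz function on $SO(p)$ exceeds its mean by $t$ with probability at most $e^{-cpt^2/\lambda^2}$ [17, Ch. 5].

Take $t=f/(L\log L)$ and use $\|G\|_F^2\le Cf$. Then $|\operatorname{Tr}F(H^\circ-H)|\le Cf/\log L$ on $\mathcal G$, outside an event of probability at most $e^{-c_Lpf}$. Choosing $L$ large in terms of $\delta$ completes the proof. ∎

Let $\mathcal B(\omega)$ be the set of matrices $B\succeq0$ with nonnegative entries whose row sums $g=B\mathbf 1$ satisfy $\sum_jg_j\le\Gamma$ and $\|g\|\le\omega p^{-1/4}$. We cover it by random rounding, an idea familiar from Maurey's empirical method and from matrix sparsification [18]. Letting the grid depend on the row avoids a logarithmic loss that would exclude SMOTE.

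**Lemma 3.** *For $0<\delta<1$, the set $\mathcal B(\omega)$ has a $(\delta/p)$-net in spectral norm whose log-cardinality is at most $C_\delta(\omega p^{3/2}+p^{4/3})$.*

**Proof.** Given $B$, let $h_j=\lceil(pg_j+\log p)/\delta^2\rceil$. Assign each unordered pair $\{j,l\}$, including $j=l$, to the endpoint with the larger $h$, breaking ties by index. If the pair is assigned to $j$, round $pB_{jl}$ to one of the two adjacent multiples of $1/h_j$, without bias and independently over pairs.

The symmetric error matrix $E$ satisfies $|E_{jl}|\le\delta^2/\log p$ and $\mathbb EE_{jl}^2\le pB_{jl}/\max(h_j,h_l)$. Hence $\sum_l\mathbb EE_{jl}^2\le\delta^2$. For a symmetric matrix with independent, centered, bounded entries, [19, Corollary 3.6] and symmetrization give

$$\mathbb E\|E\|\le C\Big(\max_j\Big(\sum_l\mathbb EE_{jl}^2\Big)^{1/2}+\max_{j,l}\|E_{jl}\|_{L^\infty}\sqrt{\log n}\Big).$$

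Here the right side is at most $C\delta$.

Let the integer $u_j$ be $h_j$ times the sum of the rounded entries assigned to $j$. Then $\mathbb Eu_j\le h_jpg_j\le h_j^2$. The Cauchy–Schwarz inequality gives $\sum_jg_j^{3/2}\le\Gamma^{1/2}\|g\|$, so

$$\mathbb E\sum_ju_j^{3/4}\le\sum_jh_j^{3/2}\le C_\delta\big(\omega p^{5/4}+p\log^{3/2}p\big).$$

By Markov's inequality, some rounding keeps both $\|E\|$ and $\sum_ju_j^{3/4}$ below three times these bounds.

We count such roundings. The integers $h_j,u_j$ are at most $C_\delta p^2$, which gives at most $e^{C_\delta p\log p}$ choices. Given them, the entries assigned to $j$ correspond to a list of at most $n$ nonnegative integers with sum $u_j$. There are at most $\binom{n+u_j}{n}$ such lists, and

$$\log\binom{n+u}{n}\le u\log\Big(1+\frac nu\Big)+n\log\Big(1+\frac un\Big)\le6n^{1/4}u^{3/4}.$$

Summing over $j$ gives the stated cardinality. Finally, keep one element of $\mathcal B(\omega)$ for each rounded matrix that occurs, and rescale $\delta$. ∎

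**Proposition 1.** *Let Assumptions 1, 3 and 4 hold, and let $\omega_p\to0$. Uniformly over $B_i\in\mathcal B(\omega_p)$ and their partners $B_i'$, for $i=0,1$,*

$$\operatorname{Tr}\Delta(H_{B_i}-T_{B_i})=o_P(\sqrt p),\qquad \operatorname{Tr}(H_{B_i}-T_{B_i})=o_P(p),\tag{6}$$

$$\operatorname{Tr}\Sigma_iH_{B_i}\Sigma_iH_{B_i'}=Q(B_i,B_i')+o_P(p),\tag{7}$$

$$\operatorname{Tr}\Sigma_0H_{B_0}\Sigma_0H_{B_1}=\operatorname{Tr}\Sigma_0T_{B_0}\Sigma_0T_{B_1}+o_P(p).\tag{8}$$

*Assumption 4 is needed only for the first relation.*

**Proof.** Fix $\delta$. Take the nets of Lemma 3, together with a finite grid of multiples of $I$. There are $e^{o(p^{3/2})}$ pairs of net points, so Lemma 2 applies to all of them at once w.h.p.

Taking $F$ proportional to $\Delta$ and to $I$ gives (6) on the nets, with errors $C\delta\sqrt p$ and $C\delta p$. The second bound of Lemma 2 gives (7). For (8), first condition on $Y_1$ and apply the lemma to class 0 with $F\propto\Sigma_0H_{B_1}\Sigma_0$. Then apply it to class 1 with $F\propto\Sigma_0T_{B_0}\Sigma_0$.

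On $\mathcal G$, moving $B$ by $\delta/p$ in norm moves $H_B$ by at most $C_0\delta$. Lemma 1 controls $T_B$ and $Q$. Since $\|\Delta\|_1=O(\sqrt p)$, all the bounds extend from the nets to the full sets. Let $\delta\to0$. ∎

## Appendix B. Proofs of Theorems 1 and 2

### A. Proof of Theorem 1

We have $B_i\mathbf 1=\gamma_iw_i$. By Assumption 5, there is a deterministic $\omega_p\to0$ such that $B_i\in\mathcal B(\omega_p)$ w.h.p.

Since $(A_i-w_iw_i^T)\mathbf 1=0$, we may replace $X_i$ by $Y_i$ in $\tilde\Sigma_i$. Thus $\tilde H_i-H_{B_i}$ has rank and norm at most one, and (6)–(8) hold for $\tilde H_i$. In particular, $m_0-m_1=s+o_P(1)$.

Also, $\operatorname{Tr}(I-\tilde H_i)=\kappa_i\tau(\kappa_i)+o_P(p)$, so Assumption 5(a) gives $\kappa_i\ge c$ w.h.p. Hence $\phi_i$ and $d_i$ are $\Theta(p)$. Lemma 1 gives $d_i/N_i=\phi_i\operatorname{Tr}R_i^2\le1-c$. Together with $N_i\le n_i$, this shows $v\in[c,C]$.

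Let $x=\mu_j+e$ with $e\sim\mathcal N(0,\Sigma_j)$, and put $M=\tilde H_1-\tilde H_0$. By Assumptions 2 and 5(b),

$$\|\mu_j-\tilde\mu_i\|^2\le2\|\mu_1-\mu_0\|^2+2\|Y_i\|^2\|w_i\|^2=o_P(\sqrt p).$$

So $\tilde W(x)-e^TMe/\sqrt p$ has conditional $L^2$ norm $o_P(1)$.

Put $\langle M,M'\rangle=\frac2p\operatorname{Tr}\Sigma_0M\Sigma_0M'$. For matrices of bounded norm, replacing $\Sigma_0$ by $\Sigma_1$ changes this by $O(p^{-1/2})$. For any symmetric $M'$ of bounded norm, diagonalization and Taylor expansion give

$$\mathbb E_e\exp\Big(\mathrm i\,\frac{e^TM'e-\operatorname{Tr}\Sigma_jM'}{\sqrt p}\Big)=\exp\Big(-\tfrac12\langle M',M'\rangle+O(p^{-1/2})\Big).\tag{9}$$

Since $Q(B_i,B_i)=\phi_i+\phi_id_i/(N_i-d_i)$, relations (7) and (8) give $\langle M,M\rangle=v+o_P(1)$. Apply (9) with $M'=tM$. The theorems of Lévy and Pólya, used along subsequences, give the uniform normal approximation. Minimizing over $\theta$ gives the error formula. ∎

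### B. Proof of Theorem 2

Fix a class, and let $\kappa(\gamma)$ solve (1) for $\gamma I/n$. Concavity of $\ell$ gives $\Psi_B\ge\Psi_{\Gamma I/n}$, so $\kappa_B\le\kappa(\Gamma)$. By (3),

$$\frac1\gamma=\frac1{\kappa(\gamma)}-\frac{\tau(\kappa(\gamma))}n .$$

The right side is Lipschitz in $\kappa$ away from zero, so $\kappa(2\Gamma)\ge\kappa(\Gamma)+c$.

Apply Proposition 1 with $2\Gamma$ in place of $\Gamma$, enlarging $\omega_p$ so that $\mathcal B(\omega_p)$ contains $\gamma I/n$ for all $\gamma\le2\Gamma$. Then w.h.p.

$$\operatorname{Tr}H(2\Gamma)<\operatorname{Tr}\tilde H<\operatorname{Tr}H(0).$$

By strict monotonicity, (2) has a unique solution $\gamma^\star\le2\Gamma$. By (6), $\kappa(\gamma^\star)=\kappa_B+o_P(1)$, and hence $\gamma^\star\ge\kappa(\gamma^\star)\ge c$. Theorem 1 therefore applies to $W^\star$, with effective sample sizes $n_i$ and with the same $T_i$ up to $o_P(1)$ in norm.

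Write $H_i^\star=H_i(\gamma_i^\star)$ and $M^\star=H_1^\star-H_0^\star$. By (4) and (7), both $\langle\tilde H_i,H_i^\star\rangle$ and $\langle H_i^\star,H_i^\star\rangle$ equal

$$\frac2p\,\frac{\phi_i}{1-d_i/n_i}+o_P(1).$$

By (8), every inner product across the two classes equals $\langle T_0,T_1\rangle+o_P(1)$. Therefore

$$\langle M-M^\star,M^\star\rangle=o_P(1),\qquad \langle M-M^\star,M-M^\star\rangle=v-v^\star+o_P(1).$$

Set $b=m_0-m_0^\star$. By (6), also $b=m_1-m_1^\star+o_P(1)$. The joint limit now follows from (9) with $M'=tM^\star+u(M-M^\star)$. The comparison of errors follows from the monotonicity of $\mathcal E$ and its constancy on $(-\infty,0]$. ∎

## Appendix C. Proof of Theorem 4

Take equal priors, zero means and $r=\lfloor\sqrt p\rfloor$. Let $P_+$ and $P_-$ project onto the first $r$ and the next $r$ coordinates. Put $\Sigma_0=I$ and $\Delta=h(P_+-P_-)$, with $0<h\le1/2$.

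*Two-ridge rules.* Here $T_0$ is a multiple of $I$ and $\operatorname{Tr}\Delta=0$. Therefore

$$s=\frac r{\sqrt p}\,\frac{2h^2\kappa_1}{(1+\kappa_1)^2-h^2\kappa_1^2}\le\frac{3h^2\kappa_1}{(1+\kappa_1)^2},\qquad v\ge\frac{2\kappa_1^2\phi_1^2}{pn_1}\ge\frac{c\,\kappa_1^2}{(1+\kappa_1)^4}.$$

By Theorem 1, their error is at least $\Phi(-C_1h^2)-o_P(1)$, where $C_1$ does not depend on $h,\gamma_0,\gamma_1$.

*The scheme.* Leave $\mathcal C_1$ untouched, with parameter $1$. Fix $0<\alpha<1/2$ with $2\alpha^2<\omega$, and a small $\eta>0$. Let $x_l$ be the observations of $\mathcal C_0$, and let $\psi_{lj}$ be $\eta x_{lj}$ clipped to $[-1,1]$. Replace the sample of $\mathcal C_0$ by the convex combinations

$$z_l=(1-\alpha)x_l+\frac\alpha{2r}\sum_{j=1}^r\big[(1+\psi_{lj})x_{2j}+(1-\psi_{lj})x_{2j-1}\big],\qquad 2r<l\le n_0,$$

and use the parameter $(1-\alpha)^{-2}$. Then $\sqrt p\,\|w_0\|^2\le2\alpha^2+o(1)$.

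Let $V$ have columns $(x_{2j}-x_{2j-1})/(2r)$, and put $\alpha'=\alpha/(1-\alpha)$. Up to a common shift, $z_l/(1-\alpha)=x_l+\alpha'V\psi_l$. Standard bounds for Gaussian matrices show that $\|V^TV-I/2\|$ and $\|(P_++P_-)V\|$ are $o_P(1)$.

First omit the clipping and condition on $x_1,\dots,x_{2r}$. The vectors $x_l+\alpha'V\psi_l$ are then independent and Gaussian. Up to $o_P(1)$ in norm, their covariance is the direct sum of an identity matrix and $r$ blocks

$$\begin{pmatrix}1&\beta\\\beta&1+\beta^2\end{pmatrix},\qquad \beta=\alpha'\eta/\sqrt2 .$$

The first coordinates of these blocks span the range of $P_+$, and the range of $P_-$ lies in the identity part. For the corresponding $\kappa\in[c,1]$, the first diagonal entry of each block of $T(\kappa)$ is

$$\Big(1+\kappa-\frac{\kappa^2\beta^2}{1+\kappa+\kappa\beta^2}\Big)^{-1}\ge\frac1{1+\kappa}+c\beta^2 .$$

Lemma 2 gives $\operatorname{Tr}(P_+-P_-)\tilde H_0\ge(c\beta^2-o_P(1))r$, and $\operatorname{Tr}(I-\tilde H_0)\ge cp$ w.h.p.

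Now restore the clipping. The errors $\psi_{lj}-\eta x_{lj}$ form an $(n_0-2r)\times r$ matrix of independent, identically distributed, centered sub-Gaussian entries, with variance at most $Ce^{-1/(2\eta^2)}$. Since $r=o(n_0)$, its norm is at most $C\sqrt{n_0}\,e^{-1/(4\eta^2)}$ w.h.p. The map $Y\mapsto(I+Y^TY)^{-1}$ is 1-Lipschitz in spectral norm, so clipping moves $\tilde H_0$ by at most $Ce^{-1/(4\eta^2)}$. For small $\eta$, Assumption 5(a) is preserved and

$$\operatorname{Tr}(P_+-P_-)\tilde H_0\ge c_1r\quad\text{w.h.p.},$$

where $c_1>0$ does not depend on $h$.

Since $\operatorname{Tr}\Delta T_1\le0$, we obtain $m_0-m_1\ge c_1h-o_P(1)$. The estimated means have norm $O_P(p^{1/4})$. They add to the score a constant common to both classes and a negligible linear term. Also $\langle M,M\rangle\le2$. By (9), the midpoint threshold has error at most $\Phi(-c_1h/\sqrt8)+o_P(1)$. It remains to choose $h$ so small that $c_1h/\sqrt8>C_1h^2$. ∎

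## Appendix D. Proof of Theorem 5

Work in an eigenbasis of $\Sigma$, with centered observations $y_l$. Put

$$\sigma^2=6\operatorname{Tr}\Sigma^2,\qquad S_{lj}=\big(2y_l^Ty_j-\|y_j\|^2+\operatorname{Tr}\Sigma\big)/\sigma.$$

The neighbors of $l$ are the $k$ indices $j\ne l$ with the largest $S_{lj}$.

### A. Two tail estimates

Outside an event of probability $O(e^{-c\log^2p})$, the coordinates of $y_1,y_2$ are bounded by $\log p$, and

$$y_l^T\Sigma y_{l'}=\mathbf 1_{l=l'}\operatorname{Tr}\Sigma^2+O(\sqrt p\log p),\qquad l,l'\in\{1,2\}.$$

Condition on such $y_1,y_2$. Then $S=(S_{13},S_{23})$ is a sum of $p$ independent centered vectors. Each is a quadratic polynomial in one standard normal variable, with coefficients $O(\log p/\sqrt p)$. The covariance of $S$ is $\Omega+O(\log p/\sqrt p)$, where $\Omega$ has diagonal entries $1$ and off-diagonal entries $1/3$.

Tilt the law by $e^{\lambda^TS}$, with $\|\lambda\|\le C\sqrt{\log p}$. The underlying variables remain independent and Gaussian, with means $o(1)$ and variances $1+o(1)$. The third absolute moments of the summands therefore total $O(\log^3p/\sqrt p)$. By Taylor expansion, up to errors $O(p^{-1/3})$, we have $\log\mathbb Ee^{\lambda^TS}=\lambda^T\Omega\lambda/2$, and the tilted mean and covariance are $\Omega\lambda$ and $\Omega$.

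In fixed dimension, the Berry–Esseen theorem [20] bounds the normal approximation error on convex sets by a constant times the sum of the standardized third absolute moments. The tilted law is thus within $O(p^{-1/3})$ of $\mathcal N(\Omega\lambda,\Omega)$ on convex sets.

Let $1\le t\le2\sqrt{\log n}$ and $\lambda=(3t/4,3t/4)$, so that $\Omega\lambda=t\mathbf 1$. Writing $\mathbb E_\lambda$ for the tilted expectation,

$$\mathbb P[S\ge t\mathbf 1]=e^{-3t^2/4+o(1)}\,\mathbb E_\lambda\big[e^{-\lambda^T(S-t\mathbf 1)};\,S\ge t\mathbf 1\big].$$

The integrand lies in $[0,1]$ and has convex superlevel sets. Its expectation is therefore within $O(p^{-1/3})$ of the Gaussian one, which is $O(t^{-2})$. The same argument with $\lambda=(t,0)$ or $(0,t)$ treats a single coordinate, for which the Gaussian expectation is $\Theta(1/t)$. Thus, for $l=1,2$,

$$\mathbb P[S\ge t\mathbf 1]\le Ct^{-2}e^{-3t^2/4},\qquad \mathbb P[S_{l3}\ge t]\ge ct^{-1}e^{-t^2/2}.\tag{10}$$

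### B. The bound on $w$

For $1\le m\le m_*=\lceil\log^2n\rceil$, define $t_m$ by $t_m^{-1}e^{-t_m^2/2}=m/n$. Then $t_m\sim\sqrt{2\log n}$ uniformly in $m$, and (10) gives

$$\mathbb P[S\ge t_m\mathbf 1]\le C(m/n)^{3/2}(\log n)^{-1/4}.$$

Let $E_m$ be the event that, for $l=1$ or $l=2$, fewer than $k$ indices $j\ge4$ have $S_{lj}\ge t_m$. It is conditionally independent of $y_3$. By (10) and a binomial tail bound, $\mathbb P[E_m]\le Ce^{-cm}$.

If 3 is a neighbor of both 1 and 2, and $\min(S_{13},S_{23})<t_m$, then $E_m$ occurs. The probability that 3 is a neighbor of both is therefore at most

$$\mathbb P[S\ge t_1\mathbf 1]+\sum_{m<m_*}\mathbb P[S\ge t_{m+1}\mathbf 1]\,\mathbb P[E_m]+\mathbb P[E_{m_*}]\le Cn^{-3/2}(\log n)^{-1/4}.$$

The excluded values of $y_1,y_2$ do not affect this bound.

Let $D_j$ count the observations that have $j$ as a neighbor. Summing over triples gives $\mathbb E\sum_jD_j^2\le kn+Cn^{3/2}(\log n)^{-1/4}$. Since $w_j\le(1+D_j)/n$, the stated bound on $\mathbb E\|w\|^2$ follows.

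### C. The spectrum of $B$

Let $\mathcal J=\{j:\|y_j\|^2<\operatorname{Tr}\Sigma-\sigma(\log n)^{1/4}\}$. By Chebyshev's inequality, $|\mathcal J|=o_P(n)$.

Outside $E_{m_*}$, any neighbor $j\notin\mathcal J$ of observation 1 satisfies

$$2y_1^Ty_j/\sigma\ge t_{m_*}-(\log n)^{1/4}.$$

Given a typical $y_1$, the left side is a centered Gaussian variable with variance $2/3+o(1)$. The inequality thus has probability at most $n^{-3/2+o(1)}$ for each $j$. By a union bound and exchangeability, all but $o_P(n)$ observations have all their neighbors in $\mathcal J$.

Consider the matrix whose rows are the coefficient vectors $a$ of the $(1+\rho)n$ output points. Its neighbor coefficients lie in $o_P(n)$ columns and $o_P(n)$ further rows. Deleting them leaves one nonzero entry per row. Hence, up to a matrix of rank $o_P(n)$,

$$B=\frac\gamma n\operatorname{diag}(\xi_1,\dots,\xi_n),$$

where the $\xi_l$ are independent copies of $\xi$. Lemma 1 and the law of large numbers, which is uniform for $\tau/n$ in a compact interval, give the formulas for $\kappa$ and $N$. Since $\bar\kappa\ge c$, relation (6) gives Assumption 5(a).

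The variable $\Lambda$ is a strictly increasing function of the nonconstant variable $\xi$, with parameters in a compact set. Hence $(\mathbb E\Lambda)^2/\mathbb E\Lambda^2\le1-c$.

For the lower bound, put $f=\Lambda/\mathbb E\Lambda$ and $g=\xi/\mathbb E\xi$. Both increase with $\xi$ and have mean one, while $f/g$ decreases. They therefore cross once, at a common value $c_*$, and $(g-f)(g+f-2c_*)\ge0$. Taking expectations and using $\operatorname{Var}(U^2)=4/45$ gives

$$\mathbb Ef^2\le\mathbb Eg^2=1+\frac{4\rho}{5(\rho+3)^2}\le\frac{16}{15}.\qquad∎$$
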